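\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\ML}{\hat\theta_{\mathrm{ML}}}
\DeclareMathOperator{\sign}{sign}

\title{Density Power Downweighting and Data Driven Tuning: Some Sharp Limits in Location Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to improve a minimum divergence estimator is to enlarge the family of divergences and let an estimated mean square error, built around a pilot estimator, choose among them. Roy, Chakraborty, Bhadra and Basu introduced the $\phi$-DPD class and applied this rule to a two parameter subfamily. We determine what the rule achieves on the whole class. The data are i.i.d.\ from a univariate location model with a known smooth, symmetric, log-concave density of unit Fisher information. For any $\sqrt n$-consistent pilot, $n$ times the infimum of the model based criterion equals $1+(4Y_n^2+o_P(1))/(3\log n)$, where $Y_n/\sqrt n$ is the difference between the pilot and the maximum likelihood estimator. The criterion thus reports full efficiency, but the selected estimator is asymptotically equivalent to the pilot. The same equivalence holds with the empirical sandwich variance, and the criterion then falls to $O_P(n^{-2}\log^2 n)$. We also find the exact supremum of the asymptotic efficiency of equivariant $k$-stage procedures which start from a minimum density power divergence estimator and in which no stage increases the model based criterion.
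\end{abstract}

\section{Introduction}

Robust estimators usually carry a tuning parameter which trades efficiency at the model against stability away from it. For the minimum density power divergence estimator (MDPDE) of \cite{bhhj} this is a single exponent. The rule of Warwick and Jones \cite{wj} selects it by minimizing an estimated mean square error (AMSE), namely the squared distance to a pilot estimator plus an estimated variance. The outcome is known to depend on the pilot, and an iterated version of the rule was proposed in \cite{bbj} for that reason.

The density power divergence (DPD) is one of many Bregman divergences, and several alternatives have been proposed; see, for example, \cite{mmb}, \cite{pb} and \cite{smb}. Roy, Chakraborty, Bhadra and Basu \cite{rcbb} define an infinite dimensional class, the $\phi$-DPD, by four conditions on the downweighting factor. They then add a second stage to the Warwick--Jones rule. The tuned MDPDE becomes the pilot, and a two parameter logarithmic subfamily (the L$\phi$DPD) is searched for a smaller AMSE. In their location-scale examples the AMSE goes down while the estimates hardly move. As they point out, other members of the class could be used. This raises two questions. How far can the AMSE be lowered within the class? How much of the reduction is a real gain in accuracy?

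Earlier theory does not appear to answer these questions. Selection by estimated variance within a parametric family of location estimators is studied in \cite{jaeckel} and \cite{arcones}. Limit laws after selection among finitely many models are given in \cite{hc}, and the effect of estimated tuning parameters on limit distributions is the subject of \cite{dhh}. The recent work \cite{rbgb} optimizes over a function which generates the divergence, but it does so at the population level, under a breakdown constraint. We know of no previous result on the pilot based criterion over an infinite dimensional class of divergences.

We answer both questions for smooth, symmetric, log-concave location models, with any $\sqrt n$-consistent pilot. These models include the $N(\mu,1)$ model of the simulations in \cite{rcbb}. The model based AMSE can be lowered to the Cram\'er--Rao bound, and we obtain the leading term of the remaining gap, which is of relative order $1/\log n$ (Theorem~\ref{t1}). None of this reduction is real to first order, since the selected estimator is asymptotically equivalent to the pilot. With the empirical sandwich variance the criterion falls far below the Cram\'er--Rao bound, and the pilot is again returned (Theorem~\ref{t2}). A smaller family can do better than the whole class, so we also find the sharp limit on the true efficiency of all equivariant procedures which start from an MDPDE and obey the model based acceptance rule of the algorithm (Theorem~\ref{t3}).

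\section{The Bregman Divergence under the Location Model}

Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f(x-\mu)$ on $\mathbb R$, where $f$ is known. The following conditions are assumed throughout.

\vspace{0.1in}
\noindent (L1) $f=e^{-\ell}$, where $\ell$ is even and three times continuously differentiable, $\ell''>0$, and $\ell''$ and $\ell'''$ are bounded.

\vspace{0.1in}
\noindent (L2) The score $s=\ell'$ satisfies $\int s^2f=1$.

\vspace{0.1in}
\noindent The normal and logistic densities satisfy (L1), and (L2) only fixes the unit of measurement. We write $\ML$ for the maximum likelihood estimator.

In a location model, the minimum Bregman divergence estimator with index function $B$ maximizes $\sum_i B'(f(X_i-\theta))$. Put $w(r)=f(r)B''(f(r))$ for $r\ge0$, and
\[
\psi_w(z)=s(z)w(|z|),\qquad \rho_w(z)=\int_0^{|z|}s(r)w(r)\,dr .
\]
Since $\rho_w(z)=B'(f(0))-B'(f(z))$, the estimator minimizes
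\begin{equation}\label{obj}
\sum_{i=1}^n\rho_w(X_i-\theta).
\end{equation}
We call $w$ the weight. Multiplying it by a positive constant does not change the estimator. The weight $1$ gives $\ML$, the weight $f^\alpha$ gives the MDPDE, and $f$ gives the minimum $L_2$ distance estimator.

Let $\W$ be the set of bounded, nonnegative, nonincreasing, left continuous weights which are not almost everywhere zero. For $w\in\W$ the global minimizers of Eq.~\ref{obj} form a nonempty compact subset of $[\min_iX_i,\max_iX_i]$. We denote the smallest one by $\hat\theta_w$.

\subsection{The $\phi$-DPD Class}

The class of \cite{rcbb} is defined by the following conditions.

\vspace{0.1in}
\noindent (P1) $B''>0$ on $(0,\infty)$.

\vspace{0.1in}
\noindent (P2) $xB''(x)$ is increasing.

\vspace{0.1in}
\noindent (P3) $xB''(x)=o(x^{a})$ as $x\to0^+$, for every $a\in(0,1)$.

\vspace{0.1in}
\noindent (P4) $B''(x)=x^\beta\phi(x,\gamma)$ with $\beta,\gamma\in(0,1]$, where $\phi$ is positive and continuous and $\phi(x,\gamma)\to1/x$ as $\gamma\to0^+$.

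\vspace{0.1in}
\noindent The L$\phi$DPD is the choice $\phi(x,\gamma)=\gamma^{-1}\log(1+\gamma/x)$. Any twice continuously differentiable $B$ satisfying (P1)--(P3) also satisfies (P4), with any prescribed $\beta$. Indeed it is the member $\gamma=1$ of the family
\begin{equation}\label{embed}
\phi(x,\gamma)=\gamma x^{-\beta}B''(x)+\frac{1-\gamma}{\gamma}\log\Big(1+\frac\gamma x\Big).
\end{equation}
Let $\W_\phi\subset\W$ consist of the weights of the three times continuously differentiable index functions which satisfy (P1)--(P4).

\subsection{The Tuning Algorithm}

Let $\nu$ be the probability measure on $(0,\infty)$ with density $2s^2f$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. At the model, the sandwich variance $J^{-1}KJ^{-1}$ is
\[
V(w)=\frac{\int w^2\,d\nu}{(\int w\,d\nu)^2}\ \ge 1 .
\]
If $\int w\,d\nu=1$, then $V(w)=1+\|w-1\|^2$. For $w\in\W_\phi$, substituting the empirical distribution in the general expressions for $J$ and $K$ gives instead
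\[
\widehat V(w)=\frac{n^{-1}\sum_i\psi_w(X_i-\hat\theta_w)^2}{\{n^{-1}\sum_i\psi_w'(X_i-\hat\theta_w)\}^2},
\]
which we take to be infinite if the denominator vanishes. Section~5 of \cite{rcbb} refers both to the model expressions and to the empirical substitution, so we treat both. For a pilot $\theta^*$, the two criteria are
\[
\AMSE(w)=(\hat\theta_w-\theta^*)^2+\frac{V(w)}n,\qquad
\widehat{\AMSE}(w)=(\hat\theta_w-\theta^*)^2+\frac{\widehat V(w)}n .
\]

The algorithm proceeds in stages. Stage $j$ uses the previous estimate $\theta_{j-1}=\hat\theta_{w_{j-1}}$ as its pilot, and returns a weight $w_j$ and the estimate $\theta_j=\hat\theta_{w_j}$. We say that the stage is \emph{accepted} if it does not increase the model based criterion for this pilot, that is, if
\begin{equation}\label{accept}
n(\theta_j-\theta_{j-1})^2+V(w_j)\le V(w_{j-1}).
\end{equation}
This is automatic when the AMSE is minimized over a family containing $w_{j-1}$, as in a search over the DPD with $0\le\alpha\le1$ from the minimum $L_2$ pilot. It also follows from the constraint imposed on the second stage in \cite{rcbb}, when both sides of that constraint use the updated pilot. Summing Eq.~\ref{accept}, and using $V\ge1$ and the Cauchy--Schwarz inequality, we see that $k$ accepted stages following stage $j$ satisfy
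\begin{equation}\label{tele}
n(\theta_{j+k}-\theta_j)^2\le k\,\{V(w_j)-1\}.
\end{equation}

\section{Tuning over the Whole Class}

In this section $\theta^*$ is any statistic with $\sqrt n(\theta^*-\mu)=O_P(1)$, and
\[
Y_n=\sqrt n(\theta^*-\ML).
\]
The tuned MDPDE of the first stage is such a statistic under either criterion. Its squared distance from the minimum $L_2$ pilot is at most the value of the criterion at $\alpha=1$, which is $O_P(1/n)$.

\subsection{The Model Based Criterion}

\begin{thm}\label{t1}
Assume (L1)--(L2), let $\theta^*$ be $\sqrt n$-consistent, and let $\W_\phi\subseteq\mathcal C\subseteq\W$. Then the following hold.

\noindent (a) The infimum of the criterion satisfies
\[
n\inf_{w\in\mathcal C}\AMSE(w)=1+\frac{4Y_n^2+o_P(1)}{3\log n}.
\]

\noindent (b) If $\hat w\in\mathcal C$ attains $\inf_{\mathcal C}\AMSE$ up to an error $o_P(1/(n\log n))$, then
\[
\sqrt n(\hat\theta_{\hat w}-\theta^*)=o_P\big((\log n)^{-1/2}\big),\qquad
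V(\hat w)=1+\frac{4Y_n^2+o_P(1)}{3\log n}.
\]

\noindent (c) If the selection in (b) is followed by $k_n=o(\log n)$ further accepted stages, the final estimator is still $\theta^*+o_P(n^{-1/2})$.
\end{thm}

Thus a second stage over the whole $\phi$-DPD class leaves the limit law of the first stage unchanged, while the efficiency it reports tends to $100\%$. By Eq.~\ref{embed}, restricting $\beta$ to a nonempty interval $(0,\alpha_w)$, as in \cite{rcbb}, makes no difference.

The constant $4/3$ does not depend on $f$, and the proof shows where it comes from. Condition (P2) allows extra weight on very small residuals. A window of radius $r$ around the mode carries Fisher information of order $r^3$, and windows down to $r\approx n^{-1/2}$ can move the global minimizer. The monotone weights supported on these windows act like $\frac12\log n^{3/2}=\frac34\log n$ free parameters. The search uses them to fit the sampling error of the pilot. Logarithmic growth of this kind is familiar in monotone estimation; see, for example, \cite{gp} and \cite{almt}.

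\subsection{The Empirical Criterion}

The empirical variance is not bounded below by one, and the effect is much stronger.

\begin{thm}\label{t2}
Assume (L1)--(L2) and let $\theta^*$ be $\sqrt n$-consistent. With probability tending to one,
\[
\inf_{w\in\W_\phi}\widehat{\AMSE}(w)\le\min_{1\le i\le n}(X_i-\theta^*)^2,
\]
and the right hand side is $O_P(n^{-2}\log^2n)$. Consequently, if $\hat w\in\W_\phi$ attains the infimum up to an error $O_P(n^{-2})$, then $\hat\theta_{\hat w}-\theta^*=O_P(n^{-1}\log n)$ and $\widehat V(\hat w)=O_P(n^{-1}\log^2n)$.
\end{thm}

\section{The Best Efficiency Allowed by the Algorithm}

We now allow arbitrary subfamilies, which may depend on $n$, on the stage and on the data. A \emph{$k$-stage procedure} starts from a fixed weight $w_0$ and produces weights $w_1,\ldots,w_k\in\W$. We require that every stage satisfy Eq.~\ref{accept}, and that the weights be unchanged when a constant is added to all the observations. The model based version of the algorithm of \cite{rcbb} is a two stage procedure with $w_0=f$. By (L2), asymptotic efficiency is the reciprocal of the second moment of the limit law of $\sqrt n(\theta_k-\mu)$.

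\begin{thm}\label{t3}
Assume (L1)--(L2). Fix $k\ge1$ and $w_0=f^\alpha$ with $\alpha>0$. Put $v=V(w_0)-1$ and
\[
m_k=1+v\,E\big(|Z|-\sqrt k\big)_+^2,\qquad Z\sim N(0,1).
\]
(a) For every $k$-stage procedure, $\sqrt n(\theta_k-\mu)$ is tight, and each of its subsequential limit laws has second moment at least $m_k$.

\noindent (b) There are $k$-stage procedures for which $\sqrt n(\theta_k-\mu)$ has a limit law with second moment arbitrarily close to $m_k$, and for which $w_1,\ldots,w_k\in\W_\phi$ with probability tending to one.
\end{thm}

Since $m_k>1$, no choice of divergences makes a fixed number of such stages fully efficient. The procedures in (b) use data dependent weights to imitate a limited translation rule of the type in \cite{em}. They show that the bound is sharp and are not meant for practical use. We do not claim that the bound is attained by minimizing the AMSE over a family fixed in advance.

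\section{Illustration under the Normal Model}

Take the $N(\mu,1)$ model and the minimum $L_2$ pilot, for which $V(f)=8/3^{3/2}\approx1.540$ and $v\approx0.540$. For comparison with the whole class, consider one stage over only three weights,
\[
1-a+a\,\frac{f}{\int f\,d\nu},\qquad a\in\{0,\tfrac12,1\}.
\]
By Eq.~\ref{lin} below, the three standardized estimators converge jointly to $Z_0+a\sqrt v\,Z$, where $Z_0$ and $Z$ are independent standard normal variables. The values of $n\,\AMSE$ converge with them to $1+v\{(1-a)^2Z^2+a^2\}$. In the limit the rule therefore selects $a=0$ if $Z^2<1/3$, $a=1$ if $Z^2>3$, and $a=1/2$ otherwise. The limit law, which is of the type studied in \cite{hc}, has variance
\[
1+v\Big\{\tfrac14P\big(\tfrac13<\chi^2_3<3\big)+P(\chi_3^2>3)\Big\}\approx1.287 .
\]
Table~\ref{tab} collects the resulting efficiencies. Enlarging the family from these three weights to all of $\W$ can only lower the minimized AMSE, in every sample. Yet it reduces the true asymptotic efficiency from $77.7\%$ to $65.0\%$.

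\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Procedure & Efficiency (\%)\\
\hline
Pilot, without tuning & 65.0\\
One stage over three weights & 77.7\\
One stage over $\W_\phi$ or $\W$ (Theorem~\ref{t1}) & 65.0\\
Supremum over one stage procedures (Theorem~\ref{t3}) & 92.5\\
Supremum over two stage procedures (Theorem~\ref{t3}) & 97.0\\
\hline
\end{tabular}
\caption{True asymptotic efficiencies under $N(\mu,1)$, with the minimum $L_2$ pilot and the model based criterion.}
\label{tab}
\end{table}

Tests are affected as well. Suppose that the weight selected in the third row is treated as fixed. Under the null hypothesis the Wald statistic $n(\hat\theta_{\hat w}-\mu)^2/V(\hat w)$ converges to $V(f)\chi_1^2$, so a nominal $5\%$ test has limiting size about $11.4\%$.

\section{Summary}

In the location models satisfying (L1)--(L2), minimizing the AMSE over the whole $\phi$-DPD class returns the pilot to first order. The model based criterion then approaches the Cram\'er--Rao bound at a logarithmic rate with an explicit constant, and the empirical criterion falls to a smaller order of magnitude. A reduction of the minimized AMSE is therefore not by itself evidence that a larger family gives a better estimator. Real gains are possible with smaller families, and Theorem~\ref{t3} bounds them for the model based criterion.

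\begin{remark}
Theorems~\ref{t1} and \ref{t2} are statements in probability, so they persist under contiguous contamination. An example is $(1-\epsilon n^{-1/2})N(0,1)+\epsilon n^{-1/2}N(5,1)$ with $\epsilon$ fixed.
\end{remark}

\begin{remark}
Theorems~\ref{t1} and \ref{t2} concern the whole class. The two parameter L$\phi$DPD family is covered only by the bound in Theorem~\ref{t3}(a). Unknown scale, regression and a fixed positive proportion of contamination are not treated here.
\end{remark}

\section{Proof of Theorems}

We take $\mu=0$ and write $L=\log n$. The letter $C$ denotes constants depending only on $f$. Probabilities are outer or inner probabilities where necessary. Let $\Gn q=n^{-1/2}\sum_i\{q(X_i)-\int qf\}$, and write $\Gn(I)=\Gn1_I$ for an interval $I$. Put $Z_n=\Gn s$ and $t(r)=\nu(0,r]$. By (L1), $s(r)\asymp r$ and $t(r)\asymp r^3$ on $(0,2]$. We extend $\psi_w$ and $\rho_w$ linearly to signed weights, and we write $\psi_{[r]}$ and $\rho_{[r]}$ when the weight is $1_{[0,r]}$. Finally, let
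\[
M_w(u)=\sum_{i=1}^n\{\rho_w(X_i-u/\sqrt n)-\rho_w(X_i)\}.
\]

\subsection*{Preliminary facts}

\emph{The mean of the estimating function.} By symmetry,
\begin{equation}\label{mean}
-\int\psi_w(x-\theta)f(x)\,dx=\theta\int w\kappa_\theta\,d\nu,\qquad
\kappa_\theta(r)=\frac{f(r-\theta)-f(r+\theta)}{2\theta s(r)f(r)}>0,
\end{equation}
with $\kappa_0=1$. For $|y-r|\le1$, (L1) and the convexity of $\ell$ give $|f'''(y)|\le C(1+r)^3e^{s(r)}f(r)$. Hence, by Taylor's theorem, for $|\theta|\le1$,
\begin{equation}\label{kernel}
\|\kappa_\theta-1\|^2\le C\theta^4\int_0^\infty(1+r)^6e^{2s(r)}f(r)\,dr\le C\theta^4 .
\end{equation}
The integral is finite because $s^2\le C\{\ell-\ell(0)\}$ and $\ell$ grows at least linearly. The function $M_w$ is locally absolutely continuous, and for almost every $u$,
\begin{equation}\label{deriv}
M_w'(u)=u\int w\kappa_{u/\sqrt n}\,d\nu-\Gn\psi_w(\cdot-u/\sqrt n).
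\end{equation}

\emph{The likelihood.} Since $\int s'f=1$ and $s'$, $s''$ are bounded,
\begin{equation}\label{mle}
M_1'(u)=u-Z_n+O_P(n^{-1/2})
\end{equation}
uniformly on compact sets. As $M_1$ is convex, $\sqrt n\,\ML=Z_n+o_P(1)$. Moreover $s'$ is bounded away from zero on $[-2,2]$, and a positive fraction of the observations lies in $[-1,1]$. So for some $c_0>0$, with probability tending to one,
\begin{equation}\label{coercive}
\sign(u)M_1'(u)\ge c_0(|u|\wedge\sqrt n)-|Z_n|\quad\text{for all }u .
\end{equation}

\emph{The empirical process.} By the theorem of Koml\'os, Major and Tusn\'ady \cite{kmt}, we may assume that there are Brownian bridges $\mathbb B_n$, indexed by the law of $X_1$, such that
\begin{equation}\label{kmt}
\sup_I|\Gn(I)-\mathbb B_n(I)|=O_P(L/\sqrt n),
\end{equation}
where $I$ ranges over intervals. Together with L\'evy's modulus of continuity this gives, simultaneously for all intervals,
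\begin{equation}\label{osc}
|\Gn(I)|\le\Lambda_n\sqrt L\,(|I|\vee n^{-1/2})^{1/2},\qquad\Lambda_n=O_P(1).
\end{equation}
If $q$ has total variation $\mathrm{TV}_I(q)$ on $I$, integration by parts gives
\begin{equation}\label{parts}
|\Gn(q1_I)|\le\{\sup\nolimits_I|q|+\mathrm{TV}_I(q)\}\sup_{I'\subseteq I}|\Gn(I')| ,
\end{equation}
and the same inequality holds for $\Gn-\mathbb B_n$.

\emph{Smooth weights.} A \emph{bump} is an infinitely differentiable nonincreasing function on $[0,\infty)$ which has compact support and is constant near $0$. The zero function is allowed. Let $\W_0$ be the convex cone of weights $\tau f+g$, where $\tau>0$ and $g$ is a bump.

Let $w$ be a fixed member of $\W_0$, or a fixed nonzero nonnegative combination of $1$ and $f^\alpha$. By Eq.~\ref{mean}, $E\rho_w(X_1-\theta)$ is strictly increasing in $|\theta|$. Wald's consistency argument on $[-\infty,\infty]$ (see \cite[Section 5.2.1]{vdv}) shows that for each $\delta>0$, with probability tending to one, the objective in Eq.~\ref{obj} is larger everywhere outside $[-\delta,\delta]$ than at $0$. Also $\psi_w'$ and $\psi_w''$ are bounded, and $E\psi_w'(X_1)=\int w\,d\nu>0$. So for small $\delta$ the objective is strictly convex on $[-\delta,\delta]$ with probability tending to one, and a Taylor expansion gives
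\begin{equation}\label{lin}
\sqrt n\,\hat\theta_w=\frac{\Gn\psi_w}{\int w\,d\nu}+o_P(1).
\end{equation}

\begin{lem}\label{approx}
We have $\W_0\subseteq\W_\phi$. For each $w\in\W$ there are $w^{(j)}\in\W_0$ with $\|w^{(j)}-w\|\to0$ such that, for any fixed sample, every limit point of $\hat\theta_{w^{(j)}}$ is a global minimizer of Eq.~\ref{obj} for $w$.
\end{lem}

\begin{proof}
For the weight $\tau f+g$, define $xB''(x)=\tau x+g(f^{-1}(x))$ for $x\le f(0)$, where $f$ is inverted on $[0,\infty)$, and $xB''(x)=\tau x+g(0)$ for $x>f(0)$. This function is continuously differentiable and strictly increasing, and it equals $\tau x$ near $0$. So (P1)--(P3) hold, and (P4) follows from Eq.~\ref{embed}.

Given $w\in\W$, convolve the function $r\mapsto w(r\vee j^{-1})1(r\le j)$, $r\in\mathbb R$, with a smooth probability density supported in $[-1/(2j),1/(2j)]$, and add $f/j$. The resulting weights $w^{(j)}\in\W_0$ are uniformly bounded and converge to $w$ almost everywhere. Hence they converge in $L^2(\nu)$. The objectives converge uniformly on $[\min_iX_i,\max_iX_i]$, which contains all the minimizers.
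\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

For a fixed $c>0$ put $r_n=L^c/\sqrt n$. Let $\mathcal K_n(c)$ be the cone of nonnegative, nonincreasing, left continuous functions which are constant on $[0,r_n]$ and vanish on $(1,\infty)$. Each $h\in\mathcal K_n(c)$ can be written as $\int1_{[0,r]}\,m(dr)$, where $m$ is a finite positive measure on $[r_n,1]$. We have $h(r_n)\le\|h\|t(r_n)^{-1/2}$. Using this on $[0,r_n]$ and the Cauchy--Schwarz inequality on $[r_n,1]$, we get
\begin{equation}\label{mass}
\int r\,m(dr)=\int_0^1h(r)\,dr\le C\|h\|\,r_n^{-1/2}.
\end{equation}

\begin{lem}\label{shift}
For large $n$, all $h\in\mathcal K_n(c)$ and all $u\in\mathbb R$,
\[
\big|\Gn\{\psi_h(\cdot-u/\sqrt n)-\psi_h\}\big|\le C\Lambda_n\|h\|\,L^{(1-c)/2}\{1+(|u|\wedge\sqrt n)\}^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\theta=u/\sqrt n$ and $r_n\le r\le1$. If $|\theta|\le r$, write
\[
\psi_{[r]}(z-\theta)-\psi_{[r]}(z)=\{s(z-\theta)-s(z)\}1(|z-\theta|\le r)+s(z)\{1(|z-\theta|\le r)-1(|z|\le r)\}.
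\]
By Eqs.~\ref{osc} and \ref{parts}, the first term contributes at most $C\Lambda_n|\theta|\sqrt{rL}\le C\Lambda_nr\sqrt{|\theta|L}$. The second is supported on two intervals of length $|\theta|$ inside $[-2r,2r]$, and contributes at most $C\Lambda_nr\sqrt L(|\theta|\vee n^{-1/2})^{1/2}$. If $|\theta|>r$, each of $|\Gn\psi_{[r]}(\cdot-\theta)|$ and $|\Gn\psi_{[r]}|$ is at most $C\Lambda_nr\sqrt{rL}$, and $r\le|\theta|\wedge1$. In both cases
\[
\big|\Gn\{\psi_{[r]}(\cdot-\theta)-\psi_{[r]}\}\big|\le C\Lambda_n\,r\sqrt L\,n^{-1/4}\{1+(|u|\wedge\sqrt n)\}^{1/2}.
\]
Now integrate with respect to $m$ and apply Eq.~\ref{mass}.
\end{proof}

\begin{lem}\label{cone}
Let $S_n^\pm=\sup\{\pm\Gn\psi_h:\ h\in\mathcal K_n(c),\ \|h\|\le1\}$. For either sign, $(S_n^\pm)^2/L\to3/4$ in probability.
\end{lem}

\begin{proof}
By Eqs.~\ref{kmt}, \ref{parts} and \ref{mass}, replacing $\Gn$ by $\mathbb B_n$ changes $S_n^\pm$ by $O_P(Ln^{-1/2}r_n^{-1/2})=o_P(1)$. The centred Gaussian process $\mathbb B_n\psi_{[r]}$ has covariance $t(r\wedge r')$, so it equals $W(t(r))$ for a standard Brownian motion $W$. By symmetry it suffices to treat the plus sign.

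Put $t_0=t(r_n)$ and $t_1=t(1)$, so that $\log(t_1/t_0)\sim\frac32L$. In the variable $t$, the quantity to be evaluated is $S=\sup\int h\,dW$. The supremum is over nonnegative nonincreasing $h$ on $[0,t_1]$ which are constant on $[0,t_0]$ and satisfy $\int h^2dt\le1$.

Consider first the nonnegative nonincreasing step functions on $N$ consecutive cells of equal length, starting at $0$. The supremum of $\int h\,dW$ over those of norm at most one is $|\Pi_N\xi|$. Here $\xi$ is standard normal in $\mathbb R^N$, and $\Pi_N$ is the Euclidean projection onto $\{x_1\ge\cdots\ge x_N\ge0\}$. The statistical dimension of this cone is known \cite[Section 3]{almt}:
\[
E|\Pi_N\xi|^2=\frac12\sum_{j=1}^N\frac1j .
\]
The map $\xi\mapsto|\Pi_N\xi|$ is $1$-Lipschitz, so its variance is at most one by the Gaussian Poincar\'e inequality. Hence $|\Pi_N\xi|=(\frac12\log N)^{1/2}+O_P(1)$.

Taking $\lfloor t_1/t_0\rfloor$ cells of length $t_0$ gives $S\ge(1+o_P(1))\sqrt{3L/4}$. For the reverse inequality, divide $[0,t_1]$ into $N=\lceil Lt_1/t_0\rceil$ cells of length $a\le t_0/L$. An admissible $h$ has the form $h(t)=m[t,t_1]$, where $m$ has total mass at most $t_0^{-1/2}$, and $\int h\,dW=\int W\,dm$. Move the mass of $m$ at each point to the nearest grid point on its left, leaving mass at grid points in place. This produces a nonincreasing step function between $0$ and $h$. It changes $\int W\,dm$ by at most
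\[
t_0^{-1/2}\sup\{|W(t)-W(t')|:\ t,t'\in[0,1],\ |t-t'|\le a\}=O_P\big(\sqrt{aL/t_0}\big)=O_P(1).
\]
Thus $S\le(\frac12\log N)^{1/2}+O_P(1)$, and $\log N\sim\frac32L$.
\end{proof}

The next lemma shows that, for weights of nearly full efficiency, only this cone affects the minimizer to first order.

\begin{lem}\label{expand}
Fix $A,A_0<\infty$. To each $w=1+h\in\W$ with $\|h\|^2\le A_0/L$ one can associate $h^\circ\in\mathcal K_n(1/4)$ with $\|h^\circ\|\le\|h\|$ so that
\[
M_w(u)=\tfrac12u^2-u\,(Z_n+\Gn\psi_{h^\circ})+o_P(1),
\]
uniformly over these $w$ and over $|u|\le A$.
\end{lem}

\begin{proof}
We have $M_w=M_1+M_h$, and Eq.~\ref{mle} handles $M_1$. By Eqs.~\ref{kernel} and \ref{deriv},
\[
M_h(u)=O(\|h\|)-R_h(u),\qquad R_h(u)=\int_0^u\Gn\psi_h(\cdot-x/\sqrt n)\,dx .
\]
Take $r_n=L^{1/4}/\sqrt n$, let $g=h^+1_{[0,1]}$, and put
\[
h^\circ(r)=g(r\vee r_n),\qquad h_{\rm in}=g-h^\circ,\qquad h_{\rm out}=h^+1_{(1,\infty)}-h^- .
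\]
These three functions add up to $h$, and each has norm at most $\|h\|$. We treat them in turn.

First, $h^\circ\in\mathcal K_n(1/4)$, and Lemma~\ref{shift} gives $R_{h^\circ}(u)=u\Gn\psi_{h^\circ}+O_P(L^{-1/8})$ uniformly.

Second, $h_{\rm in}=\int1_{[0,r]}\,m(dr)$ for a positive measure $m$ on $[0,r_n]$. Let $\omega_n$ be the supremum of $|\Gn(I)|$ over intervals $I\subseteq[-2r_n,2r_n]$. By Eq.~\ref{kmt} and Brownian scaling, $\omega_n=O_P(r_n^{1/2})$. The function $\rho_{[r]}(\infty)-\rho_{[r]}$ is a mixture of indicators of subintervals of $[-r,r]$, with total mass $\int_0^rs$. Once $A/\sqrt n\le r_n$, it follows that for $r\le r_n$,
\[
|R_{1_{[0,r]}}(u)|=\sqrt n\,\big|\Gn\{\rho_{[r]}-\rho_{[r]}(\cdot-u/\sqrt n)\}\big|\le2\sqrt n\,\omega_n\int_0^rs .
\]
Integrating with respect to $m$ and using the Cauchy--Schwarz inequality gives
\[
|R_{h_{\rm in}}(u)|\le2\sqrt n\,\omega_n\int_0^{r_n}s\,h_{\rm in}\le C\sqrt n\,\omega_nr_n^{1/2}\|h\|=O_P(L^{-1/4}).
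\]

Third, $h\ge-1$ and $h(1)\le\|h\|t(1)^{-1/2}$. So for large $n$ the function $q(z)=h_{\rm out}(|z-\theta|)$ belongs to the class $\mathcal Q$ of functions bounded by $1$ in absolute value with total variation at most $6$. For $|\theta|\le A/\sqrt n$,
\[
\psi_{h_{\rm out}}(z-\theta)=s(z)q(z)-\theta s'(z)q(z)+O(1/n)
\]
uniformly in $z$. The classes $s\mathcal Q$ and $s'\mathcal Q$ are Donsker. Indeed they lie in fixed multiples of the closed symmetric convex hulls of the VC classes $\{s1_I\}$ and $\{s'1_I\}$, which have square integrable envelopes; see \cite[Sections 2.6 and 2.10]{vw}. The last two terms of the display therefore contribute $O_P(n^{-1/2})$ to $\Gn\psi_{h_{\rm out}}(\cdot-\theta)$. For the first term,
\[
\int s^2q^2f\le\|h\|^2+\int\big|(s^2f)(z+\theta)-(s^2f)(z)\big|\,dz\to0
\]
uniformly. Asymptotic equicontinuity gives $\Gn(sq)=o_P(1)$ uniformly, and hence $R_{h_{\rm out}}(u)=o_P(1)$ uniformly.
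\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{t1}]
Put $u^*=\sqrt n\,\theta^*$ and $y=u^*-Z_n=Y_n+o_P(1)$.

\emph{Upper bound.} By Lemma~\ref{cone} we can choose a data dependent $g\in\mathcal K_n(2)$ with $\|g\|\le1$ such that $|\Gn\psi_g|=(1+o_P(1))\sqrt{3L/4}$ and $y\,\Gn\psi_g\ge0$. Let
\[
\lambda=\frac{y}{\Gn\psi_g-u^*\int g\,d\nu},\qquad h=\lambda g,\qquad\bar h=\int h\,d\nu,\qquad w=1+h .
\]
Since $|u^*\int g\,d\nu|\le|u^*|=O_P(1)$, we have $\lambda\ge0$ and $w\in\W$ with probability tending to one. On this event
\[
V(w)=1+\frac{\|h\|^2-\bar h^2}{(1+\bar h)^2}\le1+\lambda^2=1+\frac{4Y_n^2+o_P(1)}{3L}.
\]
By construction $\Gn\psi_h=y+u^*\bar h$. Eq.~\ref{deriv} and Lemma~\ref{shift} with $c=2$ give, uniformly in almost all $u\in\mathbb R$,
\[
M_w'(u)=M_1'(u)+u\int h\kappa_{u/\sqrt n}\,d\nu-y-u^*\bar h+O_P(L^{-1})\{1+(|u|\wedge\sqrt n)\}^{1/2}.
\]
The integral is nonnegative. By Eq.~\ref{coercive}, $M_w'(u)$ therefore has the sign of $u$ outside an interval $|u|\le O_P(1)$. On compact sets, Eqs.~\ref{kernel} and \ref{mle} reduce the display to
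\[
M_w'(u)=(1+\bar h)(u-u^*)+O_P(L^{-1}).
\]
So all global minimizers of $M_w$ lie within $O_P(L^{-1})$ of $u^*$. Applying Lemma~\ref{approx} to $w$, with the sample held fixed, we obtain
\begin{equation}\label{upper}
n\inf_{\W_\phi}\AMSE\le V(w)+O_P(L^{-2})\le1+\frac{4Y_n^2+o_P(1)}{3L}.
\end{equation}

\emph{Lower bound.} Fix $A_0$ and consider all $w\in\W$ with $n\,\AMSE(w)\le1+A_0/L$. Normalize them so that $\int w\,d\nu=1$, and put $h=w-1$ and $\hat u=\sqrt n\,\hat\theta_w$. Then
\[
\|h\|^2+(\hat u-u^*)^2\le A_0/L .
\]
Let $u_w=Z_n+\Gn\psi_{h^\circ}$, and let $S_n=\max(S_n^+,S_n^-)$ for $c=1/4$. By Lemma~\ref{cone}, both $\hat u$ and $u_w$ are $O_P(1)$ uniformly over these weights. Since $M_w(\hat u)\le M_w(u_w)$, Lemma~\ref{expand} gives $\hat u-u_w=o_P(1)$ uniformly. Consequently
\[
|Y_n|\le|\Gn\psi_{h^\circ}|+o_P(1)\le S_n\|h\|+o_P(1).
\]
Using Lemma~\ref{cone} again, we get, uniformly over these weights,
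\begin{equation}\label{lower}
L\{V(w)-1\}=L\|h\|^2\ge\tfrac43Y_n^2-o_P(1).
\end{equation}

Take $A_0$ large. By Eq.~\ref{upper}, with probability arbitrarily close to one for large $n$, the infimum over $\mathcal C$ is determined by these weights and $\hat w$ is one of them. Eqs.~\ref{upper} and \ref{lower} now prove (a) and the expansion of $V(\hat w)$. Subtracting the two expansions gives $n(\hat\theta_{\hat w}-\theta^*)^2=o_P(1/L)$, which proves (b). Part (c) follows from Eq.~\ref{tele}, because $k_n\{V(\hat w)-1\}=O_P(k_n/L)=o_P(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}}

We first show that a small change of the weight can place the estimate exactly at a prescribed point.

\begin{lem}\label{interp}
Fix $\tilde w\in\W_0$ and $\eta>0$, and let $T_n=O_P(n^{-1/2})$ be any statistic. With probability tending to one there is $w\in\W_0$ with $\|w-\tilde w\|\le\eta$ for which $T_n$ is the unique global minimizer of Eq.~\ref{obj}. This weight can be chosen as a function of the residuals $X_i-T_n$.
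\end{lem}

\begin{proof}
Bumps of norm $\eta$ whose supports shrink to $\{0\}$ converge weakly to zero in $L^2(\nu)$. So there are bumps $g_1,g_2,\ldots$ of norm $\eta$ with $\int g_ig_j\,d\nu\le\eta^2/2$ for $i\ne j$. For fixed $N$, the vector $(\Gn\psi_{g_j})_{j\le N}$ has a centred normal limit with variances $\eta^2$ and correlations at most $1/2$. Compare this limit with an equicorrelated vector by Slepian's inequality. As $N\to\infty$, its maximum tends to $\infty$ and its minimum to $-\infty$, in probability.

The integrals $\int(\tilde w+g_j)\,d\nu$ lie between $\int\tilde w\,d\nu$ and $\int\tilde w\,d\nu+\eta$. By Eq.~\ref{lin}, given $\epsilon>0$ there is $N$ such that for large $n$, with probability at least $1-\epsilon$,
\[
\hat\theta_{\tilde w+g_i}<T_n<\hat\theta_{\tilde w+g_j}\quad\text{for some }i,j\le N .
\]
There is also $\delta>0$ such that, with probability tending to one, each of the $N$ objectives is strictly convex on $[-\delta,\delta]$ and larger outside this interval than at $0$. Convex combinations inherit both properties. At $T_n$ the $i$th objective has a positive derivative and the $j$th a negative one. Exactly one convex combination of the two weights has zero derivative there, and $T_n$ is its unique global minimizer. This combination lies in $\W_0$, within $\eta$ of $\tilde w$.

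Choose the first pair $(i,j)$, in a fixed enumeration of all pairs, for which the two derivatives have these signs and the resulting combination has $T_n$ as its unique minimizer. This choice depends only on the residuals. As $\epsilon$ was arbitrary, such a pair exists with probability tending to one.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{t2}]
Let $T_n$ be the observation nearest to $\theta^*$. Since $f$ is bounded away from zero on $[-1,1]$, a union bound shows that the longest subinterval of $[-1,1]$ containing no observation has length $O_P(L/n)$. Hence $T_n-\theta^*=O_P(L/n)$. Lemma~\ref{interp} provides, with probability tending to one, a weight $w\in\W_0$ whose unique minimizer is $T_n$.

The observations are almost surely distinct. Let $b$ be a bump with $b(0)=1$ and support in $[0,\delta]$, where $2\delta$ is less than the smallest gap between observations. For every $\theta$,
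\[
\sum_i\rho_b(X_i-\theta)\ge(n-1)\rho_b(\infty),
\]
with equality at $\theta=T_n$. Thus $T_n$ is also the unique minimizer for $w+Hb\in\W_0$, for every $H>0$.

The function $\psi_b$ vanishes at all the residuals $X_i-T_n$. Its derivative equals $s'(0)>0$ at the zero residual and vanishes at the others. So the numerator of $\widehat V(w+Hb)$ does not depend on $H$, while the average in its denominator increases by $Hs'(0)/n$. Letting $H\to\infty$ gives $\widehat{\AMSE}(w+Hb)\to(T_n-\theta^*)^2$. This proves the inequality. The statements about $\hat w$ follow because both terms of the criterion are nonnegative.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\begin{proof}
Rescale $w_0$ so that $\int w_0\,d\nu=1$. Put $Y_n=\sqrt n(\theta_0-\ML)$ and $D_n=\sqrt n(\theta_k-\ML)$. By Eq.~\ref{lin}, $Y_n=\Gn\psi_{w_0-1}+o_P(1)$, which is asymptotically $N(0,v)$.

(a) By Eq.~\ref{tele}, $|D_n-Y_n|\le\sqrt{kv}$. This gives tightness. Any subsequence has a further subsequence along which $(Z_n,Y_n,D_n)$ converges in law to some $(Z_0,\sqrt v\,Z,D)$, with $Z_0$ and $Z$ standard normal and $|D-\sqrt v\,Z|\le\sqrt{kv}$.

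By Eq.~\ref{mle}, the log likelihood ratio of $\mu=u/\sqrt n$ to $\mu=0$ is $uZ_n-u^2/2+o_P(1)$. The law of $D_n$ does not depend on $\mu$. Le Cam's third lemma \cite[Theorem 6.6]{vdv} therefore gives
\[
E\big\{q(D)e^{uZ_0-u^2/2}\big\}=Eq(D)
\]
for all $u$ and all bounded continuous $q$. Hence $Z_0$ and $D$ are independent. The limit of $\sqrt n\,\theta_k$ is $Z_0+D$, and since $|D|\ge\sqrt v(|Z|-\sqrt k)_+$,
\[
E(Z_0+D)^2=1+ED^2\ge m_k .
\]

(b) Fix $\epsilon\in(0,1)$. Let $\Delta$ be $\theta_0-\ML$ truncated at $\pm(1-\epsilon)\sqrt{kv/n}$, and let $T_j=\theta_0-j\Delta/k$ for $0\le j\le k$. For $a\in[0,1]$ we have $V(1-a+aw_0)=1+a^2v$. By Lemma~\ref{approx} and the continuity of $V$, there are fixed $\tilde w_1,\ldots,\tilde w_k\in\W_0$ and $\eta>0$ such that
\[
\big|V(w)-1-v(1-j/k)\big|<\frac{\epsilon v}{2k}\quad\text{whenever }\|w-\tilde w_j\|\le\eta .
\]
At stage $j$, take the weight which Lemma~\ref{interp} provides for $\tilde w_j$ and $T_j$. If there is none, or if Eq.~\ref{accept} fails, keep $w_{j-1}$. The $T_j$ are location equivariant, so this is a $k$-stage procedure.

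With probability tending to one all $k$ weights exist. All the stages are then accepted, because
\[
V(w_{j-1})-V(w_j)>(1-\epsilon)v/k\ge n(T_j-T_{j-1})^2 .
\]
On this event $\theta_k=T_k$. Thus $\sqrt n\,\theta_k$ converges in law to
\[
Z_0+\sqrt v\,\sign(Z)\big(|Z|-(1-\epsilon)\sqrt k\big)_+,
\]
where $Z_0$ and $Z$ are independent standard normal variables. The second moment of this law tends to $m_k$ as $\epsilon\to0$.
\end{proof}

\end{document}
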